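\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tod}{\xrightarrow[n\to\infty]{\mathcal{L}}}
\newcommand{\pf}{\noindent\textit{\textbf{Proof}}: }
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}

\begin{center}
{\LARGE Le Cam spacings theorem for empty simplices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent MSC 2020: 60F05, 60D05, 62G10, 62G30.

\section*{Abstract}

We take as the spacings of $n$ uniform points in a convex body of $\R^d$, $d\ge2$, the volumes of the empty simplices that they span. We study the sum of a function $g$ of these spacings, assuming that $g$ has a moment of order greater than two under the exponential law. If $g$ is not orthogonal to the affine functions, the limit is normal at scale $n^{d-1/2}$. This covers the number of empty simplices. If $g$ is orthogonal to the affine functions but not to the quadratic ones, the limit is a weighted chi-square law for $d\ge3$. In the plane it is normal at scale $n\sqrt{\log n}$, with a variance that does not depend on the body. The resulting Greenwood test of uniformity escapes the $n^{-1/4}$ detection limit of classical spacings tests. For $d\ge3$ it has non-trivial power at rate $n^{-1/2}$ in every bounded direction. In the plane we find its asymptotic power against Lipschitz alternatives. There it is minimax up to a logarithmic factor, without tuning, for H\"older alternatives of every order at least one supported away from the boundary.

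\section{Introduction}

Le Cam (1958) proved that additive functions of the spacings of a uniform sample on $[0,1]$ are asymptotically normal; see also Beirlant \textit{et al.} (1991). The corresponding tests of uniformity need no cells and no bandwidth, but their local power is poor. No symmetric function of the spacings detects a density $1+n^{-1/2}\phi$ (Chibisov, 1961; Lockhart, 2016). Additive statistics require a departure of order $n^{-1/4}$, and Greenwood's sum of squares is the most efficient of them (Sethuraman \& Rao, 1970).

For a spatial point pattern, uniformity given the number of points is the hypothesis of Complete Spatial Randomness (CSR). To test it, Cucala (2005) extended Le Cam's theorem to the products of the spacings of the two coordinates. His aim was a notion of spacing that reflects the joint distribution of the coordinates. These products, however, are unchanged when the ordinates are permuted among the points.

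The best developed multivariate spacings are the volumes of nearest-neighbour cells (Bickel \& Breiman, 1983; Zhou \& Jammalamadaka, 1993; Baryshnikov \textit{et al.}, 2009; Ebner \textit{et al.}, 2018). Their theory resembles that of the line: the limits are normal at scale $\sqrt n$, and the local power results for unweighted sums concern the rate $n^{-1/4}$.

Here we use the fact that a spacing on the line is a simplex which is spanned by sample points and contains no other sample point. Such empty simplices are classical in discrete geometry. A uniform sample in a convex body has on average of the order of $n^d$ of them (B\'ar\'any \& F\"uredi, 1987; Valtr, 1995). Reitzner \& Temesvari (2018) found the exact first-order mean with the Blaschke--Petkantschin formula, and their computation is our starting point. Related expectations are given by Balko \textit{et al.} (2023) and Bhattacharya \textit{et al.} (2026). We know of no earlier limit distribution, even for the number of empty triangles.

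Theorem \ref{th1} is a Le Cam theorem for these spacings, in every dimension $d\ge2$ and every convex body. Theorem \ref{th2} gives the power of their Greenwood statistic. A typical empty simplex is very thin and stretches across a fixed fraction of the window. The statistic therefore measures averages of the density over large flat regions, instead of its values at single points. Against a fixed Lipschitz direction, the detection rate becomes $n^{-1/2}(\log n)^{1/4}$ in the plane and $n^{-1/2}$ in higher dimensions. In the plane the null limit is a universal normal law, and the convex window need not be known.

Tests of other kinds are known to reach the rate $n^{-1/2}$, for example the Cram\'er--von Mises test of Zimmerman (1993). Multiscale chi-square tests adapt to smoothness, on the line at a smaller logarithmic price than ours (Ingster, 2000). What is new is that an unweighted sum over spacings has such properties. Our results are asymptotic, and we make no claim about accuracy at moderate sample sizes.

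\section{Spacings in a convex body}

\subsection{Definition}

Let $K\subset\R^d$, $d\ge2$, be a convex body of volume $1$ and diameter $D$. Let $X_1,\dots,X_n$ be independent points with density $f$ on $K$. For $x=(x_0,\dots,x_d)$, denote by $T(x)$ the convex hull of the $x_i$ and by $\Delta(x)$ its volume. For a set $I$ of $d+1$ indices, denote by $T_I$ and $\Delta_I$ the same objects for $(X_i)_{i\in I}$.

The \textit{spacings} are the volumes $\Delta_I$ of the simplices that contain no $X_j$ with $j\notin I$. Their additive functions are
$$V_n=V_n(g)=\sum_{|I|=d+1} g(n\Delta_I)\prod_{j\notin I}\I\{X_j\notin T_I\}.$$
They are invariant under volume-preserving affine maps.

\subsection{Uniformity hypothesis}

The hypothesis $H_0$ is $f=1$. Under $H_0$ most empty simplices are nearly flat, and the limits are expressed through a measure $\sigma$ on flat simplices. With $H_{\nu,s}=\{y:\langle y,\nu\rangle=s\}$ and $d\nu$ the surface measure of the sphere, set
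$$\int F\,d\sigma=\frac1{d+1}\int_{\Sp^{d-1}}\int_\R\int_{(K\cap H_{\nu,s})^{d+1}}F(x)\,dx\,ds\,d\nu .$$

Let $\Sigma$ be the set of probability vectors $\lambda=(\lambda_0,\dots,\lambda_d)$, with vertices $e_0,\dots,e_d$, and write $\lambda x=\sum\lambda_ix_i$. Let $\Lambda,\Lambda'$ be independent and uniform on $\Sigma$. When $x$ is distributed according to $\sigma$, denote by $a(y)$, $b(y)$ and $k(y,y')$ the densities of $x_0$, of $\Lambda x$ and of $(\Lambda x,\Lambda'x)$. For $\phi\in L^2(K)$ put
$$\bar\phi(x)=\E\,\phi(\Lambda x),\qquad \cE(\phi)=\int\bar\phi^{\,2}d\sigma=\iint k(y,y')\phi(y)\phi(y')\,dy\,dy' .$$

Lemmas \ref{l1} to \ref{l3} show that $a$ and $b$ are bounded, that $k\le C/|y-y'|$, and that $\cE$ is positive definite. For $d\ge3$ the kernel $k$ is thus square integrable. On the functions of integral zero, $\cE$ then has an orthonormal eigenbasis $(\chi_j)$ with eigenvalues $\gamma_j>0$ and $\sum\gamma_j^2<\infty$.

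\section{Asymptotic distribution of additive functions of spacings}

\subsection{Main result}

Let $Z$ be exponential with mean $1$. We assume that $g:(0,\infty)\to\R$ is measurable and that
\begin{equation}\label{mom}
\E|g(Z)|^{2+\epsilon}<\infty\quad\text{for some }\epsilon>0 .
\end{equation}
Denote $\mu_j=\E[Z^jg(Z)]$. On the line, the number and total length of the spacings are fixed, so one may always subtract an affine function from $g$ and assume $\mu_0=\mu_1=0$. For $d\ge2$ this subtraction changes the order of the fluctuations.

We use Hoeffding's decomposition (van der Vaart, 1998, Section 11.4)
\begin{equation}\label{hoef}
V_n=\E V_n+S_{1,n}+S_{2,n}+R_n ,
\end{equation}
where $S_{m,n}$ is the sum of the components of order $m$ and $R_n$ collects those of order at least three. The term $S_{1,n}$ dominates unless $\mu_0=\mu_1=0$, and in that case the limit comes from $S_{2,n}$.

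\begin{theo}\label{th1}
Assume $H_0$ and (\ref{mom}).

\noindent (i) If $(\mu_0,\mu_1)\ne(0,0)$, then $\tau^2=\mathrm{Var}\{(d+1)\mu_0a(X_1)-\mu_1b(X_1)\}$ is positive and
$$\frac{V_n-\E V_n}{n^{d-1/2}}\tod\mathcal N(0,\tau^2).$$

\noindent (ii) If $\mu_0=\mu_1=0$ and $d=2$, then $\E V_n=O(n)$ and, whatever $K$,
$$\frac{V_n}{n\sqrt{\log n}}\tod\mathcal N\Big(0,\frac{128}{5}\mu_2^2\Big).$$

\noindent (iii) If $\mu_0=\mu_1=0$ and $d\ge3$, then, with independent standard normal $N_j$,
$$\frac{V_n-\E V_n}{n^{d-1}}\tod\frac{\mu_2}2\sum_j\gamma_j(N_j^2-1).$$

\noindent In each case the variance converges to that of the limit.
\end{theo}

For $g=1$, part (i) says that the number of empty simplices is asymptotically normal, with variance of exact order $n^{2d-1}$. If $\mu_0=\mu_1=\mu_2=0$ the limits above are degenerate, and we do not determine the finer scale.

\subsection{Preliminary results}

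The study of power needs estimates for non-uniform $f$ as well. Call a function $G\ge0$ a \textit{weight} if $\int_0^\infty(G+G^2)(1+v)^jdv<\infty$ for all $j$. In the rest of Section 3 we assume that, for some $\theta\ge0$ and $M<\infty$,
\begin{equation}\label{A}
\theta\le f\le M\quad\text{and}\quad G(v)=|g(v)|e^{-\theta v/2}\text{ is a weight}.
\end{equation}
Under $H_0$ this holds with $\theta=1$, by (\ref{mom}) and H\"older's inequality. Constants $C,c>0$ and error terms depend only on $K,g,\theta,M$, and on the Lipschitz constant of $f$ when $f$ is assumed Lipschitz.

Parametrize a $d\times d$ matrix $U=(u_1,\dots,u_d)$ by $h=|\det U|$, $\nu\in\Sp^{d-1}$ and $W=(w_1,\dots,w_d)\in(\nu^\perp)^d$, through
\begin{equation}\label{BP}
u_i=w_i\ \ (i<d),\qquad u_d=w_d+\frac h\Pi\,\nu .
\end{equation}
Here $\Pi$ is the volume of the parallelepiped spanned by $w_1,\dots,w_{d-1}$. The linear Blaschke--Petkantschin formula (Schneider \& Weil, 2008, Theorem 7.2.1) reads $du_1\cdots du_{d-1}=\frac12\Pi\,dw_1\cdots dw_{d-1}\,d\nu$. Choosing $\nu$ on the side of $u_d$, we get $dU=dh\,dW\,d\nu$. This remains true in dimension one, with $\Pi=1$ and counting measure on $\Sp^0$.

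Fix $\lambda\in\Sigma$. The map from $x$ to $y=\lambda x$ and $U=(x_i-x_0)_{i\ge1}$ preserves volume. By (\ref{BP}), a simplex of volume $t$ therefore has vertices
$$x_i^t=y+z_i+c_i\frac{d!\,t}{\Pi}\nu,\qquad z_i=w_i-\sum_j\lambda_jw_j,\qquad c_i=\I\{i=d\}-\lambda_d,$$
where $w_0=0$. For a function $F$ on $K^{d+1}$, extended by zero, set
$$q_F(t,y;\lambda)=\frac1{d+1}\iint F(x^t)\,dW\,d\nu .$$
This is the density of $(\Delta(x),\lambda x)$ under $F(x)dx/(d+1)!$, and $q_F(0,\cdot\,;\lambda)$ is the density of $\lambda x$ under $F\,d\sigma$. Let $\|F\|$ be the sum of the supremum norm and the Lipschitz constant of $F$ on $K^{d+1}$.

The next lemma controls edge effects with no smoothness of $\partial K$. What matters later is that the exponent $3/4$ exceeds $1/2$.

\begin{lem}\label{l1}
Uniformly in $t$, $y$ and $\lambda$,
$$|q_F(t,y;\lambda)|\le C\|F\|_\infty,\qquad|q_F(t,y;\lambda)-q_F(0,y;\lambda)|\le C\|F\|\,t^{3/4}.$$
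If $d=2$ and $F$ is symmetric, then $|\int q_F(t,y;e_0)\,dy-\int F\,d\sigma|\le C\|F\|\,t$.
\end{lem}

\pf If $x^t$ or $x^0$ lies in $K^{d+1}$, then all $|w_j|\le D$. We restrict $W$ to this range, which gives the first bound. The function $\Pi^{-3/4}$ is integrable there, because $\Pi$ is the product of the distances from each $w_j$, $j<d$, to the span of the preceding ones.

Where $x^t$ and $x^0$ both lie in $K^{d+1}$, we have $|F(x^t)-F(x^0)|\le C\|F\|(t/\Pi)^{3/4}$, which suffices. Where exactly one of them does, there is an $i$ with $c_i\ne0$ and
\begin{equation}\label{edge}
\mathrm{dist}(y+z_i,\partial K)\le\epsilon_i:=d!\,|c_i|\,t/\Pi .
\end{equation}
To bound the measure of this set, substitute $(R\nu,\kappa RW)$ for $(\nu,W)$, where $R$ is a rotation and $\kappa\in[1,2]$. The Jacobian is bounded, $z_i$ becomes $\kappa Rz_i$, and $\epsilon_i$ does not increase. Now average over $R$ and $\kappa$. The point $y+\kappa Rz_i$ has density at most $C|z_i|^{-d}$ on a ball of radius $2|z_i|$.

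In a ball of radius $r$, the points within $\epsilon$ of $\partial K$ have volume at most $C\epsilon r^{d-1}$. This follows from the coarea formula, since the level sets of the signed distance to $\partial K$ are convex surfaces. The set (\ref{edge}) thus has measure at most
$$C\iint\min\Big(1,\frac{\epsilon_i}{|z_i|}\Big)dW\,d\nu\le Ct^{3/4}\iint\Pi^{-3/4}\,|z_i/c_i|^{-3/4}\,dW\,d\nu .$$
Neither $\Pi$ nor $z_i/c_i-w_d$ depends on $w_d$. Integrating first in $w_d$, and using $3/4<d-1$, we obtain $Ct^{3/4}$.

For the last claim, put $\Gamma(u_1,u_2)=\int F(y,y+u_1,y+u_2)\,dy$. This function is symmetric and vanishes for $|u_1|>D$. Its supremum and Lipschitz constant are at most $C\|F\|$, because $K\setminus(K+z)$ has area at most $C|z|$. By symmetry we may restrict to $|u_2|\le|u_1|$ and double. With $\eta=2t/|w_1|$ this gives
$$\int q_F(t,y;e_0)\,dy=\frac23\iint\Gamma(w_1,w_2+\eta\nu)\,\I\{|w_2|^2+\eta^2\le|w_1|^2\}\,dW\,d\nu ,$$
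first for almost all $t$ and then, by continuity, for all $t\ge0$. Setting $\eta=0$ in $\Gamma$ costs $C\|F\|t$, as $w_2$ ranges over a length at most $2|w_1|$. Setting $\eta=0$ in the indicator changes that length by at most $2\min(|w_1|,4t^2/|w_1|^3)$, whose integral in $w_1$ is $O(t)$. \fin

From now on $r=|y-y'|$ and $\omega=(y'-y)/r$.

\begin{lem}\label{l2}
Let $\lambda\ne\lambda'$. Under $dx/(d+1)!$ on $K^{d+1}$, the vector $(\Delta(x),\lambda x,\lambda'x)$ has a density $q(t,y,y';\lambda,\lambda')$, defined for all $t\ge0$, with the following properties.

\noindent (a) $q\le C|\lambda-\lambda'|^{1-d}/r$.

\noindent (b) For almost all $(y,y')$, $q$ is continuous at $t=0$. Its value there is the density of $(\lambda x,\lambda'x)$ under $\sigma$.

\noindent (c) If $d=2$, $y$ is interior to $K$ and $\omega$ is fixed, then $r\,q(t,y,y+r\omega;\lambda,\lambda')$ has a limit as $r\to0$ and $t/r\to0$.
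\end{lem}

\pf Let $\xi\in\R^d$ consist of the last $d$ coordinates of $\lambda'-\lambda$, so that $y'-y=U\xi$ and $|\xi|\ge c|\lambda-\lambda'|$. Take an orthogonal matrix $O$ with first column $\xi/|\xi|$, and let $\tilde u_1,\dots,\tilde u_d$ be the columns of $UO$. Then $\tilde u_1=r\omega/|\xi|$ and $d\tilde u_1=|\xi|^{-d}dy'$. The projections of the other columns on $\omega^\perp$ have absolute determinant $d!\,t|\xi|/r$. Applying (\ref{BP}) to them in dimension $d-1$ gives
$$q=\frac{|\xi|^{1-d}}{(d+1)\,r}\int_{\Sp^{d-1}\cap\,\omega^\perp}\int_{(\nu^\perp)^{d-1}}\I\{x^t\in K^{d+1}\}\,dw_2\cdots dw_d\,d\nu .$$
Here $x^t$ is determined by $y$, $\tilde u_1$, $\tilde u_i=w_i$ for $1<i<d$, and $\tilde u_d=w_d+d!\,t\nu/\Pi$, where $\Pi$ refers to $\tilde u_1,\dots,\tilde u_{d-1}$. The $w_i$ are bounded on the support of the integrand, which proves (a).

As $t\to0$, the indicator converges to its value at $0$ unless some $x^0_i$ lies on $\partial K$. For fixed $y'-y$, $\nu$ and $w$, this happens for a null set of $y$. Fubini's theorem and dominated convergence give the continuity in (b). Lemma \ref{l1}, applied to Lipschitz functions of $(\lambda x,\lambda'x)$, identifies the limit.

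In (c), write $w_2=u\omega$. The vertices tend to $y+u\kappa_i\omega$, with $\kappa_i$ depending only on $\lambda,\lambda'$. These points avoid $\partial K$ for all but finitely many $u$, so dominated convergence applies again. \fin

\begin{lem}\label{l3}
$\cE(\phi)>0$ for every non-zero $\phi\in L^2(K)$.
\end{lem}

\pf Suppose that $\bar\phi=0$ $\sigma$-almost everywhere, and let $\phi_\epsilon$ be a mollification of $\phi$ of radius $\epsilon$. The measure $\sigma$ is the restriction of a measure invariant under common translations of the $x_i$. Hence $\bar\phi_\epsilon(x)=0$ for $\sigma$-almost all $x$ whose vertices are farther than $\epsilon$ from $\partial K$. The function $\bar\phi_\epsilon$ is continuous, and $(y,\dots,y)$ lies in the support of $\sigma$ for every interior point $y$. So $\phi_\epsilon(y)=0$ when $y\in K$ is farther than $\epsilon$ from $\partial K$. Let $\epsilon\to0$. \fin

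\subsection{Behaviour of the remainder term}

Put $\ell_n=\log n$ if $d=2$ and $\ell_n=1$ if $d\ge3$. For a weight $G$, an integer $p\le d+1$ and $J\subset\{1,\dots,p\}$, define on $K^p$
$$\varphi_{p,J}(y_1,\dots,y_p)=n^{p+1-|J|}\int_{K^{d+1-|J|}}G(n|T|)\,\I\{y_1,\dots,y_p\in T\}\,dx .$$
The vertices of the simplex $T$ are the $y_i$, $i\in J$, and the integration variables, and $|T|$ is its volume.

Let $\boldsymbol\Lambda_J$ be the matrix with rows $\Lambda_1,\dots,\Lambda_p$, where $\Lambda_i=e_{i-1}$ for $i\in J$ and the other rows are independent and uniform on $\Sigma$. Since $\Sigma$ has dimension $d$, we have $\E|\Lambda_1-\Lambda_2|^{1-d}<\infty$. We shall often use the identity
\begin{equation}\label{bary}
\I\{y\in T(x)\}\,dy=\Delta(x)\,\mathbb P(\Lambda x\in dy).
\end{equation}
Let $G_1(v)=v^{p-|J|}G(v)$, and let $\varphi_{\boldsymbol\lambda}$ be the density of $(\lambda_1x,\dots,\lambda_px)$ under $nG_1(n\Delta(x))\,dx$ on $K^{d+1}$, where $\lambda_1,\dots,\lambda_p$ now denote the rows of $\boldsymbol\lambda$. Then (\ref{bary}) gives $\varphi_{p,J}=\E\varphi_{\boldsymbol\Lambda_J}$ almost everywhere. In particular $\varphi_{1,J}\le C$, by Lemma \ref{l1}.

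\begin{lem}\label{l4}
(a) $\varphi_{2,J}\le C/r$. If $d=2$, also $\varphi_{2,J}\le C\sqrt{n/r}$. Consequently $\int\varphi_{2,J}/r$ and $\|\varphi_{2,J}\|_2^2$ are $O(\ell_n)$.

\noindent (b) $\|\varphi_{3,J}\|_2^2=o(n\ell_n)$.

\noindent (c) If $|J|=p$, then $\|\varphi_{p,J}\|_2^2\le Cn$.
\end{lem}

\pf The first bound in (a) is Lemma \ref{l2}(a). Let $d=2$. If $|J|=2$, the Cauchy--Schwarz inequality gives $\varphi_{2,J}^2\le n^2\int_KG^2(n|T|)\,dx\le Cn/r$. Otherwise, say $2\notin J$. Dropping the constraint on $y_2$ gives $\varphi_{2,J}\le n\varphi_{1,J}\le Cn$, and we take the geometric mean with $C/r$.

Part (c) follows from the Cauchy--Schwarz inequality, since $\Delta$ has a bounded density.

For (b), let $\delta=\delta(\boldsymbol\lambda)\le1$ be the largest absolute $3\times3$ minor of $\boldsymbol\lambda$. It is almost surely positive for $\boldsymbol\Lambda_J$. Add $d-2$ unit rows to obtain a square matrix of determinant $\pm\delta$. This matrix defines a map $x\mapsto z$ of $K^{d+1}$ into itself, with $dz=\delta^ddx$ and $\Delta(z)=\delta\Delta(x)$. Thus
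$$\varphi_{\boldsymbol\lambda}(z_0,z_1,z_2)\le\delta^{-d}\int_{K^{d-2}}nG_1(n\Delta(z)/\delta)\,dz_3\cdots dz_d .$$
For $d=2$ this gives $\|\varphi_{\boldsymbol\lambda}\|_2^2\le C\delta^{-4}n$.

For $d\ge3$, let $\Pi$ refer to $z_1-z_0,\dots,z_{d-1}-z_0$. The integral in $z_d$ is at most $C/\Pi$, and by Cauchy--Schwarz at most $C\sqrt{n/\Pi}$. Its square is therefore at most $C\sqrt n\,\Pi^{-3/2}$. This is integrable on $K^d$, because $\Pi$ is a product of successive distances to flats of codimension at least two. So $\|\varphi_{\boldsymbol\lambda}\|_2^2\le C\delta^{-2d}\sqrt n$.

In both cases, for fixed $\eta\in(0,1)$, the function $\varphi'=\E[\varphi_{\boldsymbol\Lambda_J}\I\{\delta\ge\eta\}]$ satisfies $\|\varphi'\|_2^2=o(n\ell_n)$. If $|J|=3$ then $\delta=1$ and we are done. Otherwise we may assume $3\notin J$. The difference $\varphi''=\varphi_{3,J}-\varphi'$ lies between $0$ and $n\varphi_{2,J}(y_1,y_2)$. By Lemma \ref{l2}(a),
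$$\int\varphi''\,dy_3\le\frac{C\epsilon(\eta)}{|y_1-y_2|},\qquad\epsilon(\eta)=\E\big[|\Lambda_1-\Lambda_2|^{1-d}\I\{\delta<\eta\}\big].$$
Hence $\|\varphi''\|_2^2\le C\epsilon(\eta)n\ell_n$ by (a), and $\epsilon(\eta)\to0$ as $\eta\to0$. \fin

\begin{lem}\label{l5}
Uniformly in $f$ satisfying (\ref{A}),
$$\E S_{2,n}^2=O(n^{2d-2}\ell_n),\qquad\E R_n^2=o(n^{2d-2}\ell_n).$$
\end{lem}

\pf Let $m\in\{2,3\}$, let $\E_i$ denote integration in $X_i$, and put $P_m=\prod_{i\le m}(\mathrm{Id}-\E_i)$. This orthogonal projection keeps the Hoeffding components that involve all of $X_1,\dots,X_m$. By symmetry, the components of order at least $m$ have total variance at most $\binom nm\E(P_mV_n)^2$. This is the Efron--Stein inequality of order $m$.

In the term of index $I$, and for $i\le m$ outside $I$, replace the factor $\I\{X_i\notin T_I\}$ by $-\I\{X_i\in T_I\}$. This does not change $P_mV_n$. So $\E(P_mV_n)^2\le\E Y^2$, where
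$$Y=\sum_I|g(n\Delta_I)|\,\I\{X_1,\dots,X_m\in T_I\}\prod_{j>m,\ j\notin I}\I\{X_j\notin T_I\}.$$

Expand $Y^2$ as a sum over pairs $(I,I')$. The points with indices outside $I\cup I'\cup\{1,\dots,m\}$ avoid both simplices with conditional probability at most $Ce^{-\theta n(\Delta_I+\Delta_{I'})/2}$. A pattern of coincidences in which this union has $N$ elements occurs $O(n^{N-m})$ times. Therefore $n^m\E Y^2$ is at most a constant times a finite sum of integrals of
$$G(n|T|)\,G(n|T'|)\,\I\{m\text{ marked points lie in }T\cap T'\},$$
in which each distinct point is integrated over $K$ against $n\,dx$.

In such an integral, retain $p=\max(m,|I\cap I'|)$ points: all common vertices and, if there are fewer than $m$ of them, enough other marked points. If a marked point that is not retained is a vertex of one simplex, drop its constraint. If it is a vertex of neither, integrate it out. This gives a factor at most $n|T|$, which we absorb by enlarging the weight to $(1+v)^3G$.

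Given the retained points, the integral now factorizes. It is bounded by
$$n^{2d-p}\int_{K^p}\varphi_{p,J}\,\varphi_{p,J'},$$
where $J$ and $J'$ list the retained points that are vertices of $T$ and of $T'$. If $p>m$, then $|J|=|J'|=p$. By Lemma \ref{l4} the bound is $O(n^{2d-2}\ell_n)$ for $p=2$, $o(n^{2d-2}\ell_n)$ for $p=3$, and $O(n^{2d-3})$ for $p\ge4$. \fin

\subsection{Behaviour of the mean and of $S_{1,n}$}

A sample point falls in $T(x)$ with probability $\Delta(x)\bar f(x)$. For $u\in[0,1]$ and $0\le j\le d+3\le n$,
\begin{equation}\label{exp}
|(1-u)^{n-j}-e^{-nu}|\le Cn^{-1}(1+nu)^2e^{-nu}.
\end{equation}
Denote
$$\hat g(u)=\int_0^\infty g(v)e^{-uv}dv,\qquad\Theta_g(f)=\int\hat g(\bar f(x))\prod_{i=0}^df(x_i)\,d\sigma(x),$$
and let $F_v=e^{-v\bar f}\prod_{i\ge0}f(x_i)$ and $F_v^0=e^{-v\bar f}\prod_{i\ge1}f(x_i)$. By (\ref{exp}),
\begin{align*}
\E V_n&=\binom n{d+1}\int g(n\Delta)(1-\Delta\bar f)^{n-d-1}\prod_if(x_i)\,dx\\
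&=n^d\int_0^\infty g(v)\int q_{F_v}(v/n,y;e_0)\,dy\,dv+O(n^{d-1}).
\end{align*}
A continuous function on $K^{d+1}$ is a uniform limit of Lipschitz functions. So if densities $f_n$ satisfying (\ref{A}) converge uniformly to a continuous $f$, Lemma \ref{l1} and dominated convergence give
\begin{equation}\label{mean1}
n^{-d}\,\E_{f_n}V_n\to\Theta_g(f).
\end{equation}
If $f$ is Lipschitz, then $\|F_v\|+\|F_v^0\|\le C(1+v)e^{-\theta v}$. The last part of Lemma \ref{l1} then gives
\begin{equation}\label{mean2}
\E V_n=n^2\Theta_g(f)+O(n)\qquad(d=2).
\end{equation}

Now condition on $X_1=y$, and separate the simplices that have $y$ as a vertex from the others. We get $S_{1,n}=n^{d-1}\sum_i\{\psi_n(X_i)-\E\psi_n(X_i)\}$, where
\begin{align*}
n^{d-1}\psi_n(y)={}&\binom{n-1}d\int_{K^d}\Big[g(n\Delta)(1-\Delta\bar f)^{n-d-1}\Big]_{x_0=y}\prod_{i\ge1}f(x_i)\,dx_i\\
&-\binom{n-1}{d+1}\int_{K^{d+1}}g(n\Delta)(1-\Delta\bar f)^{n-d-2}\,\I\{y\in T(x)\}\prod_{i\ge0}f(x_i)\,dx_i .
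\end{align*}
By (\ref{bary}) and (\ref{exp}), uniformly outside a null set of $y$,
$$\psi_n(y)=\int_0^\infty g(v)\big\{(d+1)\,q_{F^0_v}(v/n,y;e_0)-v\,\E\,q_{F_v}(v/n,y;\Lambda)\big\}dv+O(n^{-1}).$$
Thus $\psi_n$ is bounded, and with Lemma \ref{l5},
\begin{equation}\label{var}
\mathrm{Var}\,V_n\le Cn^{2d-1}.
\end{equation}
If $f$ is Lipschitz, Lemma \ref{l1} allows us to replace $v/n$ by $0$. This gives
\begin{equation}\label{lin}
\|\psi_n-\psi_f\|_\infty\le Cn^{-3/4},
\end{equation}
where $\psi_f$ is the function such that, for all $\chi\in L^2(K)$,
\begin{equation}\label{psi}
\int\psi_f\chi=\int\big\{(d+1)\hat g(\bar f)\chi(x_0)+\hat g'(\bar f)\bar\chi(x)f(x_0)\big\}\prod_{i\ge1}f(x_i)\,d\sigma .
\end{equation}

Under $H_0$, $\psi_f=(d+1)\mu_0a-\mu_1b$. The convergence in Theorem \ref{th1}(i) follows from (\ref{lin}), Lemma \ref{l5} and the classical central limit theorem. If instead $\mu_0=\mu_1=0$, then under $H_0$
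\begin{equation}\label{small}
\E S_{1,n}^2=O(n^{2d-5/2})=o(n^{2d-2}),
\end{equation}
and for $d=2$, (\ref{mean2}) gives $\E V_n=O(n)$.

\subsection{Positivity of $\tau^2$}

We must show that $1$, $a$ and $b$ are linearly independent on $K$.

Let $\delta$ now be the distance from $y\in K$ to $\partial K$, and $\mathbf n$ the inner normal at a nearest boundary point. In the integral defining $b(y)=\E\,q_1(0,y;\Lambda)$, let $j$ minimize $\langle w_j,\mathbf n\rangle$. The condition $x_j^0\in K$ forces $\Lambda_i\langle w_i-w_j,\mathbf n\rangle\le\delta$ for every coordinate $\Lambda_i$ of $\Lambda$ with $i\ne j$. This has probability at most
$$d!\prod_{i\ne j}\big(\delta/|\langle w_i-w_j,\mathbf n\rangle|\big)^{1-3/(2d)}.$$
The integral of this bound over bounded $W$ is at most $C(\delta/|\sin\angle(\nu,\mathbf n)|)^{d-3/2}$, which is integrable in $\nu$. Hence
\begin{equation}\label{bb}
b(y)\le C\delta^{d-3/2}.
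\end{equation}
As $\int b>0$, the function $b$ is not constant. It remains to exclude a relation $a=a_0+\kappa b$ almost everywhere. With $A_\nu(s)$ the $(d-1)$-volume of $K\cap H_{\nu,s}$, we have on $K$
$$a(y)=\frac1{d+1}\int_{\Sp^{d-1}}A_\nu(\langle y,\nu\rangle)^d\,d\nu .$$

\noindent\textit{The case $d=2$.} Let $\rho$ and $\rho'$ be the distances from $y$ to $\partial K$ in the directions $\omega$ and $-\omega$. Since $\int\rho^2d\omega=2$, we have $a=\frac43+a^*$ with $a^*=\frac23\int\rho\rho'\,d\omega$. The bound $\min(\rho,\rho')\le\delta/|\langle\omega,\mathbf n\rangle|$ shows that $a^*\to0$ at the boundary. By (\ref{bb}) the relation would give $a^*=\kappa b$.

After normalization, both $a^*dy$ and $b\,dy$ are obtained in two steps. One chooses a chord with weight proportional to the cube of its length $l$, and then a point on it with a law symmetric about the midpoint. For $a^*$ this is a Beta$(2,2)$ law, of variance $l^2/20$. For $b$ the variance is $\frac{l^2}{12}\E\sum_i\Lambda_i^2=l^2/24$. The two measures therefore give different integrals to $|y|^2$, a contradiction.

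\medskip
\noindent\textit{The case $d\ge3$.} Choose the origin so that $K$ contains the centred ball of radius $2c$. Let $\chi_\epsilon$ be the indicator of $(1-\epsilon)K$, mollified at radius $c\epsilon$. It has compact support in the interior of $K$. Its Laplacian $\nabla^2\chi_\epsilon$ is $O(\epsilon^{-2})$ and is supported within $C\epsilon$ of $\partial K$. The relation and (\ref{bb}) would give $\int a\,\nabla^2\chi_\epsilon=O(\epsilon^{1/2})$.

On the other hand, let $B_{\nu,\epsilon}(s)$ be the integral of $\chi_\epsilon$ over $H_{\nu,s}$. Integration by parts and the symmetry $(\nu,s)\mapsto(-\nu,-s)$ give
$$(d+1)\int a\,\nabla^2\chi_\epsilon=\iint A_\nu^dB_{\nu,\epsilon}''\,ds\,d\nu=-2\int_{\Sp^{d-1}}\int_0^D(A_\nu^d)'B_{\nu,\epsilon}'\,ds\,d\nu .$$
By Brunn's theorem, $A_\nu^{1/(d-1)}$ is concave on its support, which contains $[-2c,2c]$. So $A_\nu'\le C$ on $(-c,\infty)$. Also $A_\nu$ is absolutely continuous on $\R$, except for the countably many $\nu$ normal to a facet.

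The function $B_{\nu,\epsilon}$ is a mollification of $(1-\epsilon)^{d-1}A_\nu(\cdot/(1-\epsilon))$. Hence $(A_\nu^d)'$ and $B'_{\nu,\epsilon}$ are at most $C$ on $(0,D)$ for small $\epsilon$, and $B'_{\nu,\epsilon}\to A_\nu'$ almost everywhere. Moreover $\int_0^DB'_{\nu,\epsilon}=-B_{\nu,\epsilon}(0)$ tends boundedly to $\int_0^DA'_\nu$. Fatou's lemma for $(C-(A_\nu^d)')(C-B'_{\nu,\epsilon})$ now yields
$$\liminf_{\epsilon\to0}\int\!\!\int_0^D(A_\nu^d)'B_{\nu,\epsilon}'\,ds\,d\nu\ge d\int\!\!\int_0^DA_\nu^{d-1}(A_\nu')^2\,ds\,d\nu>0 .$$
This contradiction completes the proof of Theorem \ref{th1}(i).

\subsection{Behaviour of $S_{2,n}$}

Assume $\mu_0=\mu_1=0$. A tilde denotes the centring of a kernel in each of its two variables. Conditioning on $X_1=y$, $X_2=y'$ and discarding functions of a single variable, we get $S_{2,n}=n^{d-2}\sum_{i<j}\tilde k_n(X_i,X_j)$, where
\begin{align}
n^{d-2}k_n(y,y')=\sum_{J\subset\{1,2\}}&(-1)^{|J|}\binom{n-2}{d+1-|J|}\int g(n|T|)\,\I\{y,y'\in T\}\nonumber\\
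&\times\Big(1-\int_Tf\Big)^{n-d-3+|J|}\prod_if(x_i)\,dx_i .\label{kn}
\end{align}
The simplex $T$ is as in the definition of $\varphi_{2,J}$, so $|k_n|\le C\sum_J\varphi_{2,J}$. Under $H_0$, (\ref{bary}) turns this into
\begin{equation}\label{kn0}
k_n(y,y')=\sum_J\int_0^\infty g_{n,J}(v)\,\E\,q(v/n,y,y';\boldsymbol\Lambda_J)\,dv ,
\end{equation}
where, by dominated convergence,
$$g_{n,J}(v)\longrightarrow(-1)^{|J|}\frac{(d+1)!}{(d+1-|J|)!}\,v^{2-|J|}g(v)e^{-v}\quad\text{in }L^1(0,\infty).$$
The integral of this limit is $\mu_2$ if $J=\emptyset$, and zero otherwise.

\subsubsection{Dimension three and higher}

By (\ref{kn0}) and Lemma \ref{l2}, $k_n\to\mu_2k$ almost everywhere and $|k_n|\le C/r$. The convergence therefore holds in $L^2(K^2)$. With (\ref{small}) and Lemma \ref{l5},
\begin{equation}\label{U}
\frac{V_n-\E V_n}{n^{d-1}}-\frac{\mu_2}n\sum_{i<j}\tilde k(X_i,X_j)\longrightarrow0\quad\text{in }L^2 .
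\end{equation}
Theorem \ref{th1}(iii) follows from the limit theorem for degenerate U-statistics with a square integrable kernel (van der Vaart, 1998, Section 12.3).

\subsubsection{Dimension two}

Here $k$ just fails to be square integrable, and the variance comes from its behaviour near the diagonal. For collinear points $x_0<x_1<x_2$, the variable $\Lambda x$ has the triangular density $M_x$ on $[x_0,x_2]$ with mode $x_1$. If $u,u'$ are the positions of $y,y'$ on their common line $H_{\nu,s}$, then
\begin{equation}\label{crof}
dy\,dy'=\tfrac12\,r\,du\,du'\,ds\,d\nu .
\end{equation}
It follows that, almost everywhere,
$$k(y,y')=\frac4r\int_{x_0<x_1<x_2}M_x(y)M_x(y')\,dx ,$$
where the $x_i$ range over the chord through $y$ and $y'$.

Identify this chord with $[-\rho',\rho]$ and $y$ with $0$. If $x_0=-u<0<x_1$, then $M_x(0)=2u/\{(x_1+u)(x_2+u)\}$. This region contributes
$$\int_0^{\rho'}2u^2\Big(\frac1u-\frac1{u+\rho}\Big)^2du=\frac{2\rho\rho'}{\rho+\rho'}$$
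to $\int M_x(0)^2dx$, and the region $x_1<0<x_2$ contributes the same. As $r\to0$, $M_x(r)\to M_x(0)$ for almost all $x$, and by this formula the norms in $L^2(dx)$ converge. So the convergence holds in $L^2(dx)$, and
$$r\,k(y,y+r\omega)\longrightarrow k_0(y,\omega)=\frac{16\rho\rho'}{\rho+\rho'} .$$
Integrating (\ref{crof}) over $K^2$ gives Crofton's identity $\iint l^3\,ds\,d\nu=6$ for the chord length $l$. Therefore
$$\int_K\int_{\Sp^1}k_0^2\,d\omega\,dy=256\iint\int_0^l\frac{u^2(l-u)^2}{l^2}\,du\,ds\,d\nu=\frac{256}{30}\cdot6=\frac{256}5 ,$$
whatever the shape of $K$.

Take $r=n^{-u}$ with $0<u<1$, so that $r\to0$ and $nr\to\infty$. By (\ref{kn0}) and Lemma \ref{l2}(a),(c), $r\,k_n(y,y+r\omega)$ tends boundedly to $\mu_2k_0(y,\omega)$ for almost all $(y,\omega)$. The regions $r\le1/n$ and $r\ge1$ contribute $O(1)$ to $\|k_n\|_2^2$, by Lemma \ref{l4}(a). Since $|dr/r|=\log n\,du$, polar coordinates give
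\begin{equation}\label{norm}
\frac{\E\,k_n(X_1,X_2)^2}{\log n}\longrightarrow\frac{256}5\mu_2^2 .
\end{equation}

This limit also holds under densities $f_n$ that satisfy (\ref{A}) and tend uniformly to $1$. Indeed, by the mean value theorem, (\ref{kn}) then differs from its value under $H_0$ by at most $C\|f_n-1\|_\infty\sum_J\varphi_{2,J}$, with the weight $(1+v)G$. The rest of the argument covers this case too.

Let $h_n$ be the doubly centred version of $k_n\I\{r>1/n\}$, and let $W_n=\sum_{i<j}h_n(X_i,X_j)$. Then $\E(S_{2,n}-W_n)^2=O(n^2)$. Centring changes the kernel by a bounded function. So $|h_n|\le C\min(n,1/r)$, and $\E W_n^2/(n^2\log n)\to128\mu_2^2/5$. We may assume $\mu_2\ne0$.

By de Jong (1987, Theorem 2.1), a degenerate U-statistic of order two with kernel depending on $n$ is asymptotically normal if $\E W_n^4/(\E W_n^2)^2\to3$. In $\E W_n^4$, a product of four kernels has mean zero if some index occurs only once. The remaining products are of four types.
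\begin{itemize}
\item Two disjoint pairs, each taken twice, contribute $(3+o(1))(\E W_n^2)^2$.
\item Products with two indices contribute $O(n^4)$, since $\E h_n^4\le Cn^2$.
\item Products with three indices contribute $O(n^3\log^2n)$, by Cauchy--Schwarz and $\sup_y\E h_n(y,X_1)^2\le C\log n$.
\item Cycles of length four contribute $O(n^4)$, because of the bound $\E|h_n(y,X_1)h_n(X_1,y')|\le C(1+|\log r|)$.
\end{itemize}
The last three contributions are $o(n^4\log^2n)$. Hence
\begin{equation}\label{clt}
\frac{S_{2,n}}{n\sqrt{\log n}}\tod\mathcal N\Big(0,\frac{128}5\mu_2^2\Big).
\end{equation}
Together with (\ref{hoef}), (\ref{mean2}), (\ref{small}) and Lemma \ref{l5}, this proves Theorem \ref{th1}(ii). \fin

\section{Application to CSR testing}

\subsection{Main result}

Greenwood's function $v^2/2$, with its affine part removed, is the Laguerre polynomial
$$g_*(v)=1-2v+v^2/2,\qquad\mu_0=\mu_1=0,\quad\mu_2=2,\qquad\hat g_*(u)=\frac{(u-1)^2}{u^3}.$$
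Let $V_n^*=V_n(g_*)$ and $0<\alpha<1$. Reject $H_0$ when $V_n^*$ exceeds its null quantile of order $1-\alpha$, and denote the power by $\pi_n(f)$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theo}\label{th2}
(i) For every $d\ge2$ and every continuous density $f\ne1$ on $K$, $\pi_n(f)\to1$.

\noindent (ii) Let $d\ge3$, and let $\phi$ be bounded, with $\int\phi=0$ and $\int\phi^2>0$. Then $\pi_n(1+n^{-1/2}\phi)$ has a limit greater than $\alpha$.

\noindent (iii) Let $d=2$ and $L>0$. Uniformly over the $L$-Lipschitz densities on $K$,
$$\pi_n(f)=\Phi\Big(-z_\alpha+\sqrt{\frac5{512}}\ \frac{n\,\cE(f-1)}{\sqrt{\log n}}\Big)+o(1).$$
\end{theo}

By (iii) and Lemma \ref{l3}, the planar detection rate is exactly $n^{-1/2}(\log n)^{1/4}$ in every fixed Lipschitz direction. The uniformity in (iii) also covers alternatives whose spatial scale shrinks with $n$.

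\begin{cor}\label{c1}
Let $d=2$ and $\beta\ge1$, and let $K_0$ be a compact subset of the interior of $K$. Let $1+\phi_n$ be densities, with $\phi_n$ supported in $K_0$ and bounded in the H\"older norm of order $\beta$ (the Lipschitz norm if $\beta=1$). Then
$$\|\phi_n\|_2\,\Big(\frac n{\sqrt{\log n}}\Big)^{\beta/(2\beta+1)}\to\infty\quad\Longrightarrow\quad\pi_n(1+\phi_n)\to1 .$$
\end{cor}

No test is uniformly consistent over such a class at distance $o(n^{-\beta/(2\beta+1)})$, if $K_0$ has interior points. This is Theorem 1 of Arias-Castro \textit{et al.} (2018), whose perturbations can be placed in any square contained in $K_0$. The single statistic $V_n^*$ is thus minimax up to a logarithmic factor for all $\beta\ge1$ at once.

\begin{cor}\label{c2}
Let the points be uniform on an unknown planar convex body of any area. Let $\widehat V_n$ be $V_n^*$ computed after dividing all areas by the area of the convex hull of the sample. Then $\widehat V_n/(n\sqrt{\log n})$ converges in law to $\mathcal N(0,512/5)$.
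\end{cor}

\subsection{Behaviour under fixed alternatives}

We prove (i) more generally for densities $f_n$ converging uniformly to a continuous $f\ne1$. For $A\ge4$, put $g_A=g_*\I_{(0,A]}$. Then $g_A\le g_*$, and (\ref{A}) holds for $g_A$ with $\theta=0$. By (\ref{mean1}) and (\ref{var}),
$$n^{-d}V_n^*\ge n^{-d}V_n(g_A)\longrightarrow\Theta_{g_A}(f)\quad\text{in probability}.$$
As $A\to\infty$, $\hat g_A$ increases to $\hat g_*\ge0$, with $\hat g_*(0)=\infty$. So $\Theta_{g_A}(f)$ increases to $\Theta_{g_*}(f)$. This limit is positive: $f(y)>1$ at some interior point $y$, and the integrand is positive near $(y,\dots,y)$. The critical value is $o(n^d)$, by (\ref{mean1}) and (\ref{var}) under $H_0$. This proves (i).

\subsection{Behaviour under local alternatives}

\textit{Part (ii).} The alternatives are contiguous to $H_0$. So the difference in (\ref{U}), with the null centring, still tends to zero in probability. Under these alternatives the limit of the U-statistic is obtained by shifting each $N_j$ by $\phi_j=\int\phi\chi_j$ (Gregory, 1977). The null limit is continuous and its support is an interval. Denoting its quantile of order $1-\alpha$ by $c_\alpha$, we get
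$$\pi_n\longrightarrow\mathbb P\Big(\sum_j\gamma_j\{(N_j+\phi_j)^2-1\}>c_\alpha\Big).$$
All $\gamma_j$ are positive, and each $(N_j+\phi_j)^2$ is stochastically at least $N_j^2$. For some $j$ we have $\phi_j\ne0$, and then the tail inequality is strict at every positive threshold. The threshold $c_\alpha+\gamma_j-\sum_{i\ne j}\gamma_i(N_i^2-1)$ is positive with probability at least $1-\alpha$. So the limit exceeds $\alpha$.

\medskip
\noindent\textit{Part (iii).} Let $f_n$ be any sequence of $L$-Lipschitz densities. Write $\cE_n=\cE(f_n-1)$ and $t_n=n\cE_n/\sqrt{\log n}$. Passing to a subsequence, we may assume that $f_n\to f$ uniformly and $t_n\to t\in[0,\infty]$. If $f\ne1$, both sides of the formula tend to $1$, by the previous subsection and Lemma \ref{l3}.

Let $f=1$. Then (\ref{A}) holds with $\theta=1/2$ for large $n$. The form of $\hat g_*$ gives $\Theta_{g_*}(f_n)=(1+o(1))\cE_n$. By (\ref{mean2}),
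$$\frac{\E V_n^*}{n\sqrt{\log n}}=(1+o(1))\,t_n+o(1).$$
Next, $|\hat g_*(u)|+|\hat g_*'(u)|\le C|u-1|$ for $u\ge1/2$. Apply the Cauchy--Schwarz inequality to (\ref{psi}) and use the boundedness of $a$ and $b$. This gives $\|\psi_{f_n}\|_2^2\le C\cE_n$. By (\ref{lin}),
$$\frac{\E S_{1,n}^2}{n^2\log n}\le\frac{Ct_n}{\sqrt{\log n}}+o(1).$$
Finally $(S_{2,n}+R_n)/(n\sqrt{\log n})$ converges in law to $\mathcal N(0,512/5)$, by (\ref{clt}) and Lemma \ref{l5}.

So $V_n^*/(n\sqrt{\log n})$ converges in law to $\mathcal N(t,512/5)$ if $t<\infty$, and tends to infinity in probability if $t=\infty$. The normalized critical value tends to $z_\alpha\sqrt{512/5}$, and (iii) follows. \fin

\subsection{Proof of the corollaries}

\textit{Corollary \ref{c1}.} Let $\phi=\phi_n$ and $\epsilon=\mathrm{dist}(K_0,\partial K)$. Identify a chord that meets $K_0$ with $[0,l]$. On it, $\phi$ vanishes outside $[\epsilon,l-\epsilon]$. Put $I_j=\int_0^lu^j\phi(u)\,du$. For $x_0<x_1<\epsilon$ and $x_2>l-\epsilon$,
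$$\bar\phi(x)=\frac{2(x_2I_0-I_1)}{(x_2-x_0)(x_2-x_1)},\qquad\int_{l-\epsilon}^l(x_2I_0-I_1)^2dx_2\ge\frac{\epsilon^3}{12}I_0^2 .$$
Now $I_0$ is the Radon transform of $\phi$. With $\mathcal F$ the unitary Fourier transform, the Fourier slice theorem gives
$$\cE(\phi)\ge c\iint I_0^2\,ds\,d\nu=c'\int_{\R^2}\frac{|\mathcal F\phi(\zeta)|^2}{|\zeta|}\,d\zeta .$$
The H\"older bound and the compact support give the standard tail estimate $\int_{|\zeta|>R}|\mathcal F\phi|^2\le CR^{-2\beta}$. Hence $\cE(\phi)\ge c'R^{-1}(\|\phi\|_2^2-CR^{-2\beta})$. Taking $R$ to be a large multiple of $\|\phi\|_2^{-1/\beta}$, we obtain $\cE(\phi)\ge c\|\phi\|_2^{2+1/\beta}$. Theorem \ref{th2}(iii) concludes the proof. \fin

\noindent\textit{Corollary \ref{c2}.} By scale invariance we may assume that $K$ has area $1$. Write the area of the convex hull as $1/(1+\eta)$. The expected area missed by the hull is $O(n^{-2/3})$ for every planar convex body (B\'ar\'any \& Larman, 1988), so $\eta=O_P(n^{-2/3})$. We have
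$$\widehat V_n=V_n^*+\eta\,V_n(v^2-2v)+\tfrac12\eta^2\,V_n(v^2).$$
The function $v^2-2v$ has $\mu_0=0$. By (\ref{mean2}) and (\ref{var}), $V_n(v^2-2v)=O_P(n^{3/2})$ and $V_n(v^2)=O_P(n^2)$. Thus $\widehat V_n-V_n^*=O_P(n^{5/6})$, and Theorem \ref{th1}(ii) applies. \fin

\section*{References}

\begin{description}

\item {\sc Arias-Castro,} E., {\sc Pelletier,} B. and {\sc Saligrama,} V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. {\it Journal of Nonparametric Statistics}, \textbf{30}, 448-471.

\item {\sc Balko,} M., {\sc Scheucher,} M. and {\sc Valtr,} P. (2023). Tight bounds on the expected number of holes in random point sets. {\it Random Structures and Algorithms}, \textbf{62}, 29-51.

\item {\sc B\'ar\'any,} I. and {\sc F\"uredi,} Z. (1987). Empty simplices in Euclidean space. {\it Canadian Mathematical Bulletin}, \textbf{30}, 436-445.

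\item {\sc B\'ar\'any,} I. and {\sc Larman,} D.G. (1988). Convex bodies, economic cap coverings, random polytopes. {\it Mathematika}, \textbf{35}, 274-291.

\item {\sc Baryshnikov,} Yu., {\sc Penrose,} M.D. and {\sc Yukich,} J.E. (2009). Gaussian limits for generalized spacings. {\it Annals of Applied Probability}, \textbf{19}, 158-185.

\item {\sc Beirlant,} J., {\sc Janssen,} P. and {\sc Veraverbeke,} N. (1991). On the asymptotic normality of functions of uniform spacings. {\it The Canadian Journal of Statistics}, \textbf{19}, 93-101.

\item {\sc Bhattacharya,} B.B., {\sc Das,} S., {\sc Islam,} S.S., {\sc Mohapatra,} A., {\sc Paul,} I. and {\sc Sen,} S. (2026). On the number of almost empty monochromatic triangles. arXiv:2601.18951.

\item {\sc Bickel,} P.J. and {\sc Breiman,} L. (1983). Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test. {\it Annals of Probability}, \textbf{11}, 185-214.

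\item {\sc Chibisov,} D.M. (1961). On the tests of fit based on sample spacings. {\it Theory of Probability and its Applications}, \textbf{6}, 325-329.

\item {\sc Cucala,} L. (2005). Le Cam spacings theorem in dimension two. arXiv:math/0507367.

\item {\sc de Jong,} P. (1987). A central limit theorem for generalized quadratic forms. {\it Probability Theory and Related Fields}, \textbf{75}, 261-277.

\item {\sc Ebner,} B., {\sc Henze,} N. and {\sc Yukich,} J.E. (2018). Multivariate goodness-of-fit on flat and curved spaces via nearest neighbor distances. {\it Journal of Multivariate Analysis}, \textbf{165}, 231-242.

\item {\sc Gregory,} G.G. (1977). Large sample theory for U-statistics and tests of fit. {\it Annals of Statistics}, \textbf{5}, 110-123.

\item {\sc Ingster,} Yu.I. (2000). Adaptive chi-square tests. {\it Journal of Mathematical Sciences}, \textbf{99}, 1110-1119.

\item {\sc Le Cam,} L. (1958). Un th\'eor\`eme sur la division d'un intervalle par des points pris au hasard. {\it Publications de l'Institut de Statistique de l'Universit\'e de Paris}, \textbf{7}, 7-16.

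\item {\sc Lockhart,} R.A. (2016). Inefficient best invariant tests. arXiv:1608.05994.

\item {\sc Reitzner,} M. and {\sc Temesvari,} D. (2018). Stars of empty simplices. arXiv:1808.08734.

\item {\sc Schneider,} R. and {\sc Weil,} W. (2008). {\it Stochastic and Integral Geometry}. Springer, Berlin.

\item {\sc Sethuraman,} J. and {\sc Rao,} J.S. (1970). Pitman efficiencies of tests based on spacings. {\it Nonparametric Techniques in Statistical Inference} (M.L. Puri, \textit{editor}). Cambridge University Press, 405-415.

\item {\sc Valtr,} P. (1995). On the minimum number of empty polygons in planar point sets. {\it Studia Scientiarum Mathematicarum Hungarica}, \textbf{30}, 155-163.

\item {\sc van der Vaart,} A.W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.

\item {\sc Zhou,} S. and {\sc Jammalamadaka,} S.R. (1993). Goodness of fit in multidimensions based on nearest neighbour distances. {\it Journal of Nonparametric Statistics}, \textbf{2}, 271-284.

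\item {\sc Zimmerman,} D.L. (1993). A bivariate Cram\'er--von Mises type of test for spatial randomness. {\it Applied Statistics}, \textbf{42}, 43-54.

\end{description}

\end{document}
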